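\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\CC}{\mathscr C}
\newcommand{\dd}{\mathrm d}
\newcommand{\Ent}{\mathbf H}
\newcommand{\ts}{\tilde\sigma}

\title{\bf A Short Proof of Transportation Cost Inequalities for Neutral Functional SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the quadratic transportation cost inequalities of Bao and Yuan for
finite-dimensional neutral functional SDEs with a contractive neutral term, monotone
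coefficients and a bounded diffusion coefficient. After the usual Girsanov coupling, the proof
consists of two applications of It\^o's formula. It uses neither Gronwall's lemma nor the
Burkholder--Davis--Gundy or Doob inequalities. When the equation is dissipative and the
diffusion coefficient is Lipschitz in the $L^2$-norm of the segment, the method also gives
constants for both uniform metrics of Bao and Yuan that do not depend on the time horizon or on
the length of the memory.
\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a separable metric space $(E,d)$, the quadratic
Wasserstein distance is given by
\[
W_{2,d}^2(\mu,\nu):=\inf_\pi\int_{E\times E}d^2(x,y)\,\pi(\dd x,\dd y),
\]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. The relative entropy
$\Ent(\nu|\mu)$ equals $\int\ln\frac{\dd\nu}{\dd\mu}\,\dd\nu$ if $\nu\ll\mu$, and $+\infty$ if
not. The notation $\mu\in T_2(C)$ stands for the transportation cost inequality (TCI)
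\[
W_{2,d}^2(\mu,\nu)\le 2C\,\Ent(\nu|\mu)\qquad\text{for all }\nu .
\]

Talagrand \cite{T96} proved this inequality for Gaussian measures, and Gozlan \cite{G09} showed
that it characterises dimension-free Gaussian concentration. For laws of diffusions it was
obtained by Djellout, Guillin and Wu \cite{DGW04} under the $L^2$-metric, and by Wu and Zhang
\cite{WZ04}, Pal \cite{P12} and \"Ust\"unel \cite{U10} under uniform metrics. Bayraktar and Lim
\cite{BL26} recently proved an adapted version for equations with Lipschitz coefficients. Bao
and Yuan \cite{BY12} treated neutral functional SDEs, where the past of the solution also appears
under the differential. Their main result, \cite[Theorem 2.1]{BY12}, concerns the $L^2$-metric
and a metric $d_{\infty,1}$ which sums the squared suprema over unit time intervals. Bao, Wang
and Yuan \cite{BWY13} then considered segment processes with random initial data.

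These works on SDEs use a Girsanov coupling, which rests on F\"ollmer's formula for the entropy
\cite{F86} and was applied to TCIs in \cite{FU02,DGW04}. There is also an approach through
pathwise Lipschitz properties of the solution map \cite{BT19,R14}, but the assumptions of
\cite{BY12} provide no such property. With the coupling in hand, the task is to estimate the
distance between two solutions. In \cite{BY12} this is done through a pointwise decay estimate,
the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities on each unit interval, and an
induction over the intervals. The simplest earlier route that we know is
\cite[Lemmas 2.2, 3.2 and 3.3]{BWY13}. It needs no induction, but it bounds the supremum by BDG,
a localisation and absorption argument, and Gronwall's lemma. Under the assumptions of
\cite{BY12} its constant for the supremum is exponential in the horizon.

In this paper we keep the coupling and simplify the estimates. Let $U$ be the squared distance
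between the two solutions after subtracting the neutral terms, and let $V$ be the running maximum
of $U$. It\^o's formula for $U$ gives the $L^2$-inequality. It\^o's formula for
\[
V+U^2/V
\]
bounds $\E V$ by integrals which the first computation has already controlled, and this
finishes the proof. Applying It\^o's formula to a function of a process and its maximum is a
classical device \cite{AY79}, and related functions are used to prove maximal inequalities in
\cite{ABPST13,BS15,PY07}. We claim no novelty for the device itself.

Section 2 proves \cite[Theorem 2.1]{BY12} in full, with explicit constants, and also
\cite[Theorem 2.3]{BY12}. Section 3 is not needed for these results. There we show that, under
the assumptions of \cite{BY12} for $d_{\infty,1}$ (in particular dissipativity and an
$L^2$-Lipschitz diffusion coefficient), the constants can be taken independent of the horizon
and of the delay. The SPDEs of \cite[Section 3]{BY12} are not considered.

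\section{TCIs for Neutral Functional SDEs}

Fix $\tau,T>0$ and put $\CC:=C([-\tau,0];\R^n)$ and $\mathcal X:=C([0,T];\R^n)$. The segment
of a path $X$ at time $t$ is $X_t(\theta):=X(t+\theta)$, $\theta\in[-\tau,0]$. We write
$\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms of a matrix. Given
an $m$-dimensional Brownian motion $W$ on $(\Omega,\mathcal F,\PP)$, we study the equation
\begin{equation}\label{sde}
\dd[X(t)-G(X_t)]=b(X_t)\,\dd t+\sigma(X_t)\,\dd W(t),\quad t\in[0,T],\qquad X_0=\xi\in\CC .
\end{equation}
The coefficients $b:\CC\to\R^n$ and $\sigma:\CC\to\R^{n\times m}$ are locally Lipschitz, and
$G:\CC\to\R^n$ satisfies $G(0)=0$. The conditions of \cite{BY12} involve constants
$\kappa\in(0,1)$, $\delta>0$, $\lambda_1\in\R$, $\lambda_2\ge0$ and probability densities
$w_1,w_2$ on $[-\tau,0]$: for all $\varphi,\psi\in\CC$,
\begin{equation}\label{G}
|G(\varphi)-G(\psi)|^2\le\kappa\int_{-\tau}^0w_1(\theta)|\varphi(\theta)-\psi(\theta)|^2\dd\theta,
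\end{equation}
\begin{equation}\label{growth}
2\langle\varphi(0)-G(\varphi),b(\varphi)\rangle+\|\sigma(\varphi)\|_{HS}^2
\le\delta\Big(1+|\varphi(0)|^2+\int_{-\tau}^0|\varphi(\theta)|^2\dd\theta\Big),
\end{equation}
\begin{equation}\label{mon}
\begin{split}
2\langle\varphi(0)-G(\varphi)&-\psi(0)+G(\psi),b(\varphi)-b(\psi)\rangle
+\|\sigma(\varphi)-\sigma(\psi)\|_{HS}^2\\
&\le-\lambda_1|\varphi(0)-\psi(0)|^2
+\lambda_2\int_{-\tau}^0w_2(\theta)|\varphi(\theta)-\psi(\theta)|^2\dd\theta .
\end{split}
\end{equation}
For the uniform metrics one also assumes that, for some $\lambda_3>0$,
\begin{equation}\label{lip}
\|\sigma(\varphi)-\sigma(\psi)\|_{HS}^2\le\lambda_3\int_{-\tau}^0|\varphi(\theta)-\psi(\theta)|^2\dd\theta .
\end{equation}

\begin{rem}
As in \cite{BWY13,BY12}, well-posedness is part of the setting: \eqref{sde} has a unique
solution, it is adapted to the augmented filtration of $W$, and its law $\PP_\xi$ on
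$\mathcal X$ is the same for every driving Brownian motion. See \cite[Chapter 6]{M97} for the
standard theory. The local Lipschitz property and \eqref{growth} serve only this purpose.
\end{rem}

We use three metrics on $\mathcal X$, the last one when $T=N$ is an integer:
\begin{gather*}
d_{L^2}^2(\gamma_1,\gamma_2):=\int_0^T|\gamma_1(t)-\gamma_2(t)|^2\dd t,\qquad
d_{\infty,2}(\gamma_1,\gamma_2):=\sup_{[0,T]}|\gamma_1-\gamma_2|,\\
d_{\infty,1}^2(\gamma_1,\gamma_2):=\sum_{j=0}^{N-1}\sup_{[j,j+1]}|\gamma_1-\gamma_2|^2 .
\end{gather*}

Expectations will be taken by the following rule. On an interval $[r,r']$, let $R$ be a
continuous process, $A$ a nonnegative nondecreasing process, and $L$ a continuous local
martingale with $L(r)=0$. Then
\begin{equation}\label{fatou}
0\le R\le A+L\quad\Longrightarrow\quad\E R(r')\le\E A(r').
\end{equation}
Indeed, $\E R(r'\wedge\rho_j)\le\E A(r')$ along a localising sequence $(\rho_j)$ for $L$, and
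Fatou's lemma applies. Suprema will be handled by the next lemma.

\begin{lem}\label{max}
Let $U\ge0$ satisfy $\dd U=u\,\dd t+\dd L$ on $[r,r']$, where $L$ is a continuous local
martingale. Suppose that $u\le a$ and $\dd\langle L\rangle\le4Uq\,\dd t$ for nonnegative
progressive processes $a,q$ with integrable paths. Then
\[
\E\sup_{[r,r']}U\le2\,\E U(r)+\E\int_r^{r'}(2a+4q)\,\dd t .
\]
\end{lem}

\begin{proof}
For $\varepsilon>0$ put $V(t):=\varepsilon\vee\sup_{[r,t]}U$ and $\Phi:=V+U^2/V$, so that
$V\le\Phi\le2V$. The process $V$ is continuous and nondecreasing, and $\dd V$ is carried by
$\{U=V\}$. Hence the $\dd V$ term in It\^o's formula vanishes, and $0\le U/V\le1$ gives
\begin{equation}\label{Phi}
\dd\Phi=\Big(1-\frac{U^2}{V^2}\Big)\dd V+\frac{2U}V\,\dd U+\frac{\dd\langle L\rangle}V
\le(2a+4q)\,\dd t+\frac{2U}V\,\dd L .
\end{equation}
Apply \eqref{fatou} to $\Phi$, note that $\Phi(r)\le2U(r)+2\varepsilon$, and let
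$\varepsilon\downarrow0$.
\end{proof}

\begin{thm}\label{main}
Assume \eqref{G}--\eqref{mon} and $\sup_\varphi\|\sigma(\varphi)\|\le\ts<\infty$. Choose
$c\ge0$ such that
\[
\lambda:=\lambda_1-\lambda_2+c(1-\sqrt\kappa)^2>0,
\]
taking $c=0$ if $\lambda_1>\lambda_2$, and set $K:=4\ts^2(1+\sqrt\kappa)^2/\lambda^2$.
\begin{enumerate}
\item[\rm(i)] $\PP_\xi\in T_2(e^{cT}K)$ under $d_{L^2}$. In particular, the constant does not
depend on $T$ if $\lambda_1>\lambda_2$.
\item[\rm(ii)] If $\lambda_1>\lambda_2$ and \eqref{lip} holds, then $\PP_\xi\in T_2(C_\infty)$
under $d_{\infty,2}$ and, for $T=N$, $\PP_\xi\in T_2(NC_\infty)$ under $d_{\infty,1}$, where
\[
C_\infty:=\frac{2\lambda_1+4\lambda_3(\tau\wedge T)}{(1-\sqrt\kappa)^2}\,K .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix a probability measure $\nu$ on $\mathcal X$ with $H:=\Ent(\nu|\PP_\xi)<\infty$. The first
step is the coupling of \cite{DGW04}; the other two prove (i) and (ii).

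({\bf1}) Let $(\mathcal F_t)$ be the augmented filtration of $W$, and put
\[
D(t):=\E^\PP\Big[\frac{\dd\nu}{\dd\PP_\xi}(X)\,\Big|\,\mathcal F_t\Big],\qquad\Q:=D(T)\,\PP .
\]
Under $\Q$ the law of $X$ is $\nu$. From now on $\E$ means $\E^\Q$. By martingale
representation, $\dd D=\langle g,\dd W\rangle$ with $g$ predictable. Since $D$ is absorbed at
$0$, it is $\Q$-a.s.\ positive on $[0,T]$. Put $h:=1_{\{D>0\}}\,g/D$. Girsanov's theorem for
$\Q\ll\PP$ \cite[Theorem III.3.11]{JS03} says that $B:=W-\int_0^\cdot h\,\dd s$ is a
$\Q$-Brownian motion, and under $\Q$ we have
$\dd\ln D=\langle h,\dd B\rangle+\frac12|h|^2\dd t$. With
$\rho_j:=T\wedge\inf\{t:\int_0^t|h|^2\dd s\ge j\}$, the conditional Jensen inequality yields
\[
\frac12\,\E\int_0^{\rho_j}|h|^2\dd t=\E^\PP[D(\rho_j)\ln D(\rho_j)]\le\E^\PP[D(T)\ln D(T)]=H .
\]
Letting $j\to\infty$, we get
\begin{equation}\label{energy}
\E\int_0^T|h|^2\dd t\le2H .
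\end{equation}
Let $Y$ solve \eqref{sde} under $\Q$ with $B$ in place of $W$. Its law is $\PP_\xi$, so
$W_{2,d}^2(\PP_\xi,\nu)\le\E\,d^2(X,Y)$ for each of the three metrics.

({\bf2}) Put $Z:=X-Y$, $M(t):=Z(t)-G(X_t)+G(Y_t)$ and $U:=|M|^2$. Then $M(0)=0$ and
\[
\dd M=[b(X_t)-b(Y_t)+\sigma(X_t)h]\,\dd t+[\sigma(X_t)-\sigma(Y_t)]\,\dd B .
\]
By It\^o's formula and \eqref{mon},
\begin{equation}\label{ito}
\dd U\le(a-\lambda_1|Z|^2)\,\dd t+\dd L,\qquad\dd\langle L\rangle\le4Uq\,\dd t,
\end{equation}
where $L$ is the local martingale part of $U$, and
\[
a(t):=\lambda_2\int_{-\tau}^0w_2(\theta)|Z(t+\theta)|^2\dd\theta+2\ts|M(t)||h(t)|,\qquad
q(t):=\|\sigma(X_t)-\sigma(Y_t)\|_{HS}^2 .
\]
Write $\|f\|_t^2:=\int_0^te^{-cs}|f(s)|^2\dd s$. Since $Z=0$ on $[-\tau,0]$ and $c\ge0$, a delay
does not increase this norm: $\|Z(\cdot+\theta)\|_t\le\|Z\|_t$ for $\theta\in[-\tau,0]$. Thus
\eqref{G} gives $\|M-Z\|_t\le\sqrt\kappa\,\|Z\|_t$, whence
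\begin{equation}\label{MZ}
(1-\sqrt\kappa)\|Z\|_t\le\|M\|_t\le(1+\sqrt\kappa)\|Z\|_t .
\end{equation}
For the same reason, and because $2\ts(1+\sqrt\kappa)=\lambda\sqrt K$,
\begin{equation}\label{a}
\int_0^te^{-cs}a\,\dd s\le\lambda_2\|Z\|_t^2+\lambda\sqrt K\,\|Z\|_t\|h\|_t
\le\Big(\lambda_2+\frac\lambda2\Big)\|Z\|_t^2+\frac{\lambda K}2\|h\|_t^2 .
\end{equation}
Integrating \eqref{ito} against $e^{-cs}$ and dropping the term $e^{-ct}U(t)\ge0$, we have
\[
c\|M\|_t^2+\lambda_1\|Z\|_t^2\le\int_0^te^{-cs}a\,\dd s+\int_0^te^{-cs}\dd L .
\]
By \eqref{MZ} the left side is at least $(\lambda_2+\lambda)\|Z\|_t^2$. So \eqref{a} leaves
$\|Z\|_t^2\le K\|h\|_t^2+\frac2\lambda\int_0^te^{-cs}\dd L$, and \eqref{fatou} and
\eqref{energy} give
\begin{equation}\label{L2}
\E\|Z\|_T^2\le2KH .
\end{equation}
This proves (i), as $d_{L^2}^2(X,Y)\le e^{cT}\|Z\|_T^2$.

({\bf3}) Now $c=0$ and $\lambda_1=\lambda_2+\lambda>0$. By \eqref{lip} and Fubini's theorem,
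$\int_0^Tq\,\dd t\le\lambda_3(\tau\wedge T)\|Z\|_T^2$. Inserting \eqref{energy} and \eqref{L2}
here and in \eqref{a}, we find
\begin{equation}\label{aq}
\E\int_0^Ta\,\dd t\le\lambda_1\cdot2KH,\qquad
\E\int_0^Tq\,\dd t\le\lambda_3(\tau\wedge T)\cdot2KH .
\end{equation}
By \eqref{G}, $\sup_{[0,T]}|Z|\le\sup_{[0,T]}|M|+\sqrt\kappa\,\sup_{[0,T]}|Z|$. Lemma \ref{max},
applied to \eqref{ito}, therefore gives
\[
(1-\sqrt\kappa)^2\,\E\,d_{\infty,2}^2(X,Y)\le\E\sup_{[0,T]}U
\le\big(2\lambda_1+4\lambda_3(\tau\wedge T)\big)\cdot2KH .
\]
Since $d_{\infty,1}^2\le Nd_{\infty,2}^2$, (ii) follows.
\end{proof}

\begin{rem}
Theorem \ref{main} contains every assertion of \cite[Theorem 2.1]{BY12}. The bound
$\ts=\sup_\varphi\|\sigma(\varphi)\|_{HS}$ used there is admissible. Also $\tau\wedge T\le N$, so
the constant for $d_{\infty,1}$ is bounded in terms of
$\kappa,\lambda_1,\lambda_2,\lambda_3,\ts$ and $N$ alone.
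\end{rem}

\begin{rem}
Step ({\bf2}) is the weighted energy estimate of \cite[Lemmas 3.2 and 3.3]{BWY13}, shortened by
using the triangle inequality for $\|\cdot\|_t$ and by treating both signs of
$\lambda_1-\lambda_2$ together. Time-integrated bounds are used to control a supremum, by way of
BDG, in \cite[Proposition 1]{U10} and, under dissipativity in the uniform norm of the segment, in
\cite[Lemma 2.2]{BWY13}. In Step ({\bf3}) the expected supremum never appears on the right-hand
side, so we need not know beforehand that it is finite.
\end{rem}

Inequality \eqref{Phi} also yields \cite[Theorem 2.3]{BY12}, whose conditions are stated in the
norm $\|\varphi\|_\infty:=\sup_{[-\tau,0]}|\varphi|$.

\begin{thm}\label{sup}
Assume that \eqref{G}--\eqref{lip} hold with their right-hand sides replaced, respectively, by
\[
\kappa^2\|\varphi-\psi\|_\infty^2,\qquad\tilde\lambda_1(1+\|\varphi\|_\infty^2),\qquad
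\tilde\lambda_2\|\varphi-\psi\|_\infty^2,\qquad\tilde\lambda_3\|\varphi-\psi\|_\infty^2,
\]
where $\kappa\in(0,1)$ and $\tilde\lambda_i\ge0$, and that
$\sup_\varphi\|\sigma(\varphi)\|\le\ts<\infty$. Then, under $d_{\infty,2}$,
\[
\PP_\xi\in T_2\Big(\frac{2\ts^2e^{\alpha T}}{(1-\kappa)^2}\Big),\qquad
\alpha:=2+\frac{2\tilde\lambda_2+4\tilde\lambda_3}{(1-\kappa)^2}.
\]
\end{thm}

\begin{proof}
Take $h,Z,U,q$ as in the preceding proof, and $V,\Phi$ as in Lemma \ref{max} with $r=0$. The
drift of $U$ is now at most $a:=\tilde\lambda_2\|Z_t\|_\infty^2+U+\ts^2|h|^2$, and the condition
on $G$ gives $(1-\kappa)^2\|Z_t\|_\infty^2\le V(t)\le\Phi(t)$. Hence
$2a+4q\le\alpha\Phi+2\ts^2|h|^2$. By \eqref{Phi}, rule \eqref{fatou} applies with
$R(t)=e^{-\alpha t}\Phi(t)$ and $A(t)=\varepsilon+2\ts^2\int_0^t|h|^2\dd s$. Thus
\[
(1-\kappa)^2\,\E\,d_{\infty,2}^2(X,Y)\le\E\Phi(T)\le e^{\alpha T}(\varepsilon+4\ts^2H),
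\]
and it remains to let $\varepsilon\downarrow0$.
\end{proof}

\section{TCIs with Constants Independent of the Horizon}

In this section we remove $N$, $\tau$ and $\lambda_3$ from the constants in Theorem
\ref{main}(ii). The last two disappear because \eqref{mon} already bounds the increments of
$\sigma$, as the next lemma shows.

\begin{lem}\label{sigma}
Assume \eqref{G}, \eqref{mon} with $\lambda_1\ge0$, and \eqref{lip}. Then
\[
\|\sigma(\varphi)-\sigma(\psi)\|_{HS}^2
\le\lambda_2\int_{-\tau}^0w_2(\theta)|\varphi(\theta)-\psi(\theta)|^2\dd\theta,
\qquad\varphi,\psi\in\CC .
\]
\end{lem}

\begin{proof}
We alter $\varphi$ near $\theta=0$ so that the inner product in \eqref{mon} vanishes. Let
$\chi_j(\theta):=(1+j\theta)^+$. By \eqref{G}, the map
$v\mapsto G(\varphi+\chi_jv)-\varphi(0)+\psi(0)-G(\psi)$ is a $\sqrt\kappa$-contraction of $\R^n$.
Its value at $0$ does not depend on $j$, so its fixed points $v_j$ form a bounded sequence. The
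function $\varphi_j:=\varphi+\chi_jv_j$ satisfies $\varphi_j(0)-G(\varphi_j)=\psi(0)-G(\psi)$, so
\eqref{mon} gives the claim for the pair $(\varphi_j,\psi)$. As $j\to\infty$,
$\varphi_j\to\varphi$ boundedly and pointwise on $[-\tau,0)$. Dominated convergence and
\eqref{lip} allow us to pass to the limit on both sides.
\end{proof}

\begin{thm}\label{free}
Assume \eqref{G}--\eqref{lip}, $\lambda_1>\lambda_2$ and
$\sup_\varphi\|\sigma(\varphi)\|\le\ts<\infty$, and let
$K=4\ts^2(1+\sqrt\kappa)^2/(\lambda_1-\lambda_2)^2$. Then $\PP_\xi\in T_2(C_1)$ under
$d_{\infty,1}$ for every integer $T=N$, and $\PP_\xi\in T_2(C_2)$ under $d_{\infty,2}$ for every
$T>0$, where
\[
C_1:=\frac{8+4\lambda_1+8\lambda_2}{(1-\sqrt\kappa)^2}\,K,\qquad
C_2:=\frac{2\lambda_1+4\lambda_2}{(1-\sqrt\kappa)^2}\,K .
\]
\end{thm}

\begin{proof}
We keep the notation of the proof of Theorem \ref{main}. Lemma \ref{sigma} gives
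$\int_0^Tq\,\dd t\le\lambda_2\|Z\|_T^2$. Hence $\lambda_3(\tau\wedge T)$ may be replaced by
$\lambda_2$ in \eqref{aq} and in the rest of Step ({\bf3}). This gives $C_2$.

For $C_1$, extend $Z,M,a,q$ by zero outside $[0,T]$ and write $f^*(r):=\sup_{[r,r+2]}|f|$.
Lemma \ref{max} on $[r,r+2]\cap[0,T]$, together with $M(0)=0$, shows that
\[
\E M^*(r)^2\le2\,\E|M(r)|^2+\E\int_r^{r+2}(2a+4q)\,\dd t,\qquad r\in\R .
\]
Integrate in $r$ and use $\|M\|_T\le2\|Z\|_T$, \eqref{L2} and the improved form of \eqref{aq}:
\[
\E\|M^*\|_{L^2(\R)}^2\le(8+4\lambda_1+8\lambda_2)\cdot2KH .
\]
Next, \eqref{G} gives
\[
Z^*(r)\le M^*(r)+\sqrt\kappa\,\Big(\int_{-\tau}^0w_1(\theta)Z^*(r+\theta)^2\dd\theta\Big)^{1/2}.
\]
The function $Z^*$ is bounded and compactly supported, so taking $L^2(\R)$-norms yields
$(1-\sqrt\kappa)\|Z^*\|_{L^2(\R)}\le\|M^*\|_{L^2(\R)}$. Finally, $[j,j+1]\subset[r,r+2]$ whenever
$r\in[j-1,j]$, so $d_{\infty,1}(X,Y)\le\|Z^*\|_{L^2(\R)}$. Therefore
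$\E\,d_{\infty,1}^2(X,Y)\le2C_1H$.
\end{proof}

\begin{rem}
The assertion for $d_{\infty,2}$ is \cite[Theorem 2.2]{BY12} with an explicit constant. For
$d_{\infty,1}$, a constant independent of $N$ was known for dissipative diffusions without memory
\cite{WZ04}. In \cite[Remark 2.3]{BY12} the dependence on $N$ is regarded as an effect of the
memory. Theorem \ref{free} shows that it can be removed under the same assumptions.
\end{rem}

The following example shows that, for every $\kappa\in(0,1)$, the horizon-independent constant
$K$ in Theorem \ref{main}(i) cannot in general be lowered.

\begin{exa}
Let $n=m=1$, $\beta>0$, $\bar\varphi:=\tau^{-1}\int_{-\tau}^0\varphi(\theta)\dd\theta$, and
\[
G(\varphi):=-\sqrt\kappa\,\bar\varphi,\qquad
b(\varphi):=-\beta\big(\varphi(0)-\sqrt\kappa\,\bar\varphi\big),\qquad\sigma\equiv\ts>0 .
\]
Then \eqref{G}--\eqref{lip} hold with $w_1=w_2=1/\tau$, $\lambda_1=2\beta$ and
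$\lambda_2=2\beta\kappa$, and $\sqrt K=\ts/(\beta(1-\sqrt\kappa))$. Let $\nu$ be the law of the
solution driven by $W(t)+t$, so that $2\Ent(\nu|\PP_\xi)\le T$. By linearity, $\nu$ is the
translate of $\PP_\xi$ by the solution $z$ of
\[
\dd[z(t)-G(z_t)]=(b(z_t)+\ts)\,\dd t,\qquad z_0=0 .
\]
Jensen's inequality gives $W_{2,d_{L^2}}^2(\PP_\xi,\nu)\ge\int_0^Tz^2\dd t$. The function
$y:=z-\sqrt K$ satisfies $\dd[y(t)-G(y_t)]=b(y_t)\dd t$. Differentiating $|y(t)-G(y_t)|^2$ and
using \eqref{mon}, we get $(\lambda_1-\lambda_2)\int_0^Ty^2\dd t\le(4+\lambda_2\tau)K$ for all $T$.
Hence $T^{-1}\int_0^Tz^2\dd t\to K$ as $T\to\infty$. So if $\PP_\xi\in T_2(C)$ under $d_{L^2}$
for every $T$, then $C\ge K$.
\end{exa}

\end{document}
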